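# When Is Scheduling Preview Necessary in Linear Parameter-Varying Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for *data-driven predictive control* (DPC) of *linear parameter-varying* (LPV) systems commonly assume that the future scheduling is known. We determine for which classes of scheduling signals this knowledge is superfluous. We consider discrete-time unconstrained systems with measured state and Lipschitz static dependence on an external scheduling signal, which belongs to a known, closed, shift-invariant class. Every system that is stabilizable with preview is also stabilizable without it if and only if the class contains no branching trees of a certain type. In that case, past scheduling values alone give the same optimal decay rate as the entire future. Otherwise, no preview length suffices for all systems. For the long-run quadratic cost, preview is superfluous for all stabilizable systems if and only if every stationary process in the class is determined by its past. The two criteria differ: finite-valued recurrent scheduling of positive entropy satisfies only the first. A spectral gap implies both, whereas a rate bound alone implies neither. Under the first criterion, we obtain an exponentially stabilizing LPV-DPC scheme without preview for stabilizable affine systems, using noise-free, persistently exciting data.

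## I. Introduction

The *linear parameter-varying* (LPV) framework describes a plant by linear dynamics whose coefficients follow a measured *scheduling signal* $p$. A prediction made with such a description depends on the future of $p$. When $p$ is generated by the environment, that future is usually unavailable.

Verhoek, Berberich, Haesaert, Tóth and Abbas [1] developed *data-driven predictive control* (DPC) schemes for LPV systems, with stability guarantees over a class $\mathscr P$ of admissible scheduling trajectories. Their Assumption 1 requires an exact preview of $p$ over the prediction horizon. For external scheduling, they suggest replacing the preview by a forecast, and they leave the treatment of forecast errors open. The recent extension to noisy data by Wang and Angeli [2] keeps the assumption. This raises a question that comes before the choice of a forecasting method: for which classes $\mathscr P$ can the preview be removed at all?

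Earlier results mostly concern one given system. Stabilization along a fully known trajectory is classical [3]. For a given switched system, stabilization with prescribed mode information is characterized by hierarchies of matrix inequalities [4], [5]. Tube-based schemes handle an uncertain future when a contractive terminal set is available [6]. Other results require the scheduling to vary slowly [7] or to have small total variation [8], or they bound the performance loss in terms of forecast errors [9]. To our knowledge, no necessary and sufficient condition on $\mathscr P$ has been given. Our contributions are:

- **C1:** An exact characterization of the classes for which preview is never needed to stabilize an LPV system with Lipschitz scheduling dependence. No controllability or invertibility assumption is made.
- **C2:** An exact characterization of the classes for which preview never lowers the optimal long-run quadratic cost of a stabilizable system.
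- **C3:** A classification of common scheduling classes, and an LPV-DPC scheme for affine systems that uses only past scheduling values.

The result in C1 cannot be obtained by treating forecast errors as a small perturbation. It covers classes on which every forecaster is wrong a positive fraction of the time. The key observation is that one accurate forecast, on an interval of maximal reachability, can remove the effect of all earlier control errors.

Several tools are borrowed. The duality between forecasters and trees is due to Littlestone [10], with a real-valued version in [11], and Lemma 1 is a multiplicative variant of it. Related games on symbolic sequences appear in [12]. The link between entropy and predictability is classical, see [13]. That unpredictable coefficients can prevent stabilization is the uncertainty threshold principle of [14].

Section II states the problem and Section III introduces the properties of $\mathscr P$ that we need. Sections IV, V and VI provide C1, C2 and C3, respectively. Section VII gives examples and Section VIII concludes.

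*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^\top Qx$. The $j$-th largest singular value is $\sigma_j$, taken as zero if there are fewer than $j$. The pseudo-inverse is denoted by $\dagger$. A *word* is a finite sequence of scheduling values, such as $p_{[a,b]}=(p_a,\dots,p_b)$. For words of equal length, $d(v,w)=\|v-w\|_\infty$. The distance to a set $F$ is $d(v,F)$, with $d(v,\emptyset)=1$. The shift operator is $(qp)_k=p_{k+1}$.

## II. Problem statement

### A. System definition

Consider systems

$$x_{k+1}=A(p_k)x_k+B(p_k)u_k, \tag{1}$$

with measured state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$ and external scheduling $p_k\in\mathbb P$. The set $\mathbb P$ is compact and, after scaling, contained in $[0,1]^{n_p}$. The maps $A,B$ are Lipschitz, which includes the affine dependence of [1]. The phrase "every system" refers to all such $A,B$, of all dimensions. The following is assumed throughout.

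**Assumption 1.** *The class $\mathscr P\subseteq\mathbb P^{\mathbb Z}$ is nonempty and closed under pointwise limits, and $q\mathscr P=\mathscr P$.*

A word is *admissible* if it occurs in some $p\in\mathscr P$. The admissible words of length $T$ form a compact set $\mathscr P_T$. Along a word $w$ of length $T$, we write

$$x_T=\Phi(w)x_0+\Gamma(w)\,\mathrm{vec}(u_{[0,T-1]}).$$

For each $T$, the maps $\Phi$ and $\Gamma$ are Lipschitz. Moreover,

$$\operatorname{im}\Gamma(w')\subseteq\operatorname{im}\Gamma(w)\quad\text{if $w'$ is a suffix of $w$.} \tag{2}$$

### B. Problem formulation

**Definition 1.** A controller has *preview* $\ell\in\{-1,0,1,\dots,\infty\}$ if $u_k$ is a function of $x_0$ and $p_{[0,k+\ell]}$. The *optimal decay rate* $\rho_\ell$ is the infimum of all $\lambda>0$ for which such a controller and a constant $C$ exist with

$$\|x_k\|+\|u_k\|\le C\lambda^k\|x_0\|\quad\text{for all }p\in\mathscr P,\ x_0\in\mathbb R^{n_x},\ k\ge0. \tag{3}$$

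The schemes of [1] with horizon $N_c$ have preview $N_c-1$. Gain scheduling has preview $0$, and preview $-1$ means that only past values are used. Clearly $\rho_{-1}\ge\rho_0\ge\dots\ge\rho_\infty$. We call (1) *stabilizable* if $\rho_\infty<1$.

To measure performance, add independent standard Gaussian noise $\omega_k$ to the right-hand side of (1) and set $x_0=0$. The input $u_k$ is then a Borel function of $x_{[0,k]}$ and the available scheduling values. For $Q,R\succ0$, let

$$J_T(p)=\mathbb E\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big),$$

and let $J_T^*(p)$ be its minimum when all of $p$ is known. The *average regret* of a controller is

$$\limsup_{T\to\infty}\ \frac1T\sup_{p\in\mathscr P}\big(J_T(p)-J_T^*(p)\big).$$

**Problem 1.** Characterize the classes $\mathscr P$ for which every stabilizable system admits controllers with preview $0$ that (a) are exponentially stabilizing, or (b) have arbitrarily small average regret.

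## III. Scheduling classes and forecasters

### A. Evasive and forecastable classes

Fix a length $N\ge1$, a closed and possibly empty set $F\subseteq\mathbb P^N$, and $\kappa\in(0,1)$. Words of length $N$ are called *blocks*. A block $v$ is *far* if $d(v,F)\ge\kappa$. A word $v_1\cdots v_S$ of $S$ blocks is *rich* if at least $\kappa S$ of its blocks are far.

**Definition 2.** An *$(N,F,\kappa)$-tree of depth $S$* is a rooted tree, with all leaves at depth $S$ and edges labeled by blocks, such that:

1. Every internal node has either one outgoing edge, whose label lies in $F$, or two outgoing edges. In the latter case the node is a *fork*, and the distance between the two labels is its *gap*.
2. The labels along every branch form a rich admissible word.
3. Along every branch, the product of the gaps is at least $\kappa^S$.

The class $\mathscr P$ is *evasive* if, for some fixed $(N,F,\kappa)$, such trees exist with arbitrarily large depth.

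In an evasive class, the scheduling can leave $F$ with positive frequency without ever being forced into one particular block outside $F$. The opposite notion concerns *forecasters*, by which we mean rules that choose $\hat v_i\in\mathbb P^N$ as a function of $v_1,\dots,v_{i-1}$.

**Definition 3.** The class $\mathscr P$ is *forecastable* if, for every $(N,F,\kappa)$, there exist $S\ge1$ and a forecaster such that every rich admissible word $v_1\cdots v_S$ satisfies

$$\prod_{i:\,v_i\notin F}d(v_i,\hat v_i)\le\kappa^S. \tag{4}$$

Note that a single exact forecast outside $F$ is enough for (4).

**Lemma 1.** *If $\mathscr P$ is not evasive, then it is forecastable.*

*Proof.* Given $(N,F,\kappa)$, choose $S$ such that no $(N,F,\kappa/2)$-tree of depth $S$ exists. For an admissible word $h$ of $S$ blocks, set $V(h)=1$ if $h$ is rich with respect to $\kappa/2$, and $V(h)=0$ otherwise. For admissible words of fewer blocks, define

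$$V(h)=\max\Big\{\sup_{v\in F}V(hv),\ \sup_{v,v'}\ d(v,v')\min\{V(hv),V(hv')\}\Big\}.$$

The suprema run over admissible continuations of $h$, and an empty supremum is zero. Then $0\le V\le1$.

By backward induction, $V(h)>a\ge0$ yields a tree below $h$ that satisfies item 1 of Definition 2, and whose branches complete $h$ to rich admissible words with gap product larger than $a$. Hence $V(\varnothing)\le(\kappa/2)^S$ for the empty word.

After $h$, forecast an admissible continuation $\hat v$ with $V(h\hat v)\ge\frac12\sup_vV(hv)$. Every admissible continuation $v$ then satisfies $V(h)\ge\frac12d(v,\hat v)V(hv)$. If $v\in F$, it also satisfies $V(h)\ge V(hv)$. Multiplying along a word that is rich for $\kappa$, and hence for $\kappa/2$, gives

$$(\kappa/2)^S\ge V(\varnothing)\ge2^{-S}\prod_{i:\,v_i\notin F}d(v_i,\hat v_i).\qquad\blacksquare$$

### B. Deterministic classes

**Definition 4.** The class $\mathscr P$ is *deterministic* if, under every shift-invariant Borel probability measure on $\mathscr P$, the value $p_0$ is almost surely a measurable function of $(p_k)_{k<0}$.

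**Lemma 2.** *Let $\mathscr P$ be deterministic, $\phi:\mathscr P\to\mathbb R^n$ continuous, and $\varepsilon>0$. There exist $m\ge1$ and a continuous $g:\mathbb P^m\to\mathbb R^n$ such that, for all sufficiently large $M$,*

$$\sup_{p\in\mathscr P}\ \frac1M\sum_{k=0}^{M-1}\big\|\phi(q^kp)-g(p_{[k-m,k-1]})\big\|\le\varepsilon. \tag{5}$$

*Moreover, $\mathscr P$ is forecastable.*

The proof is given in Appendix A.

### C. Causal rounding

A map between words of length $T$ is *causal* if, for every $k$, the first $k$ letters of the image depend only on the first $k$ letters of the argument.

**Lemma 3.** *Let $\mathcal C\subseteq\mathbb P^T$ be nonempty and compact, and let $\varepsilon>0$. There exist $\eta>0$, a finite set $\mathcal T\subseteq\mathcal C$ and a causal map $\mathcal R:\mathbb P^T\to\mathcal T$ such that $d(w,\mathcal R(w))\le\varepsilon$ whenever $d(w,\mathcal C)\le\eta$.*

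The proof is given in Appendix B.

## IV. Stabilization without preview

### A. Main result

The following theorem solves Problem 1(a).

**Theorem 1.** *Under Assumption 1, the following statements are equivalent:*

1. *Every system (1) with $\rho_\infty<1$ has $\rho_0<1$.*
2. *Every system (1) has $\rho_{-1}=\rho_\infty$.*
3. *$\mathscr P$ is not evasive.*
4. *$\mathscr P$ is forecastable.*

*If $\mathscr P$ is evasive with parameters $(N,F,\kappa)$, then for every finite $\ell\ge0$ and every $\Lambda>1$ there is a system (1) with constant $B$ such that*

$$\rho_{\ell+N}<1\quad\text{and}\quad\rho_\ell\ge\Lambda. \tag{6}$$

*This system can be chosen affine if $F=\emptyset$, or if the scheduling takes values in an affinely independent set.*

Thus, for a given class, either no system needs preview or no finite preview serves all systems. We prove the two sides separately.

### B. Sufficiency

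A *policy* of length $T$ is a rule $u_k=U_k(p_{[0,k-1]})x_0$, $0\le k<T$, with bounded matrix functions $U_k$ on $\mathbb P^k$. It *contracts by $\gamma$* on a word if $\|x_T\|\le\gamma\|x_0\|$ for all $x_0$ along that word.

**Proposition 1.** *If $\mathscr P$ is forecastable and $\rho_\infty<1$, then some policy of some length $T$ contracts by $\frac12$ on all of $\mathscr P_T$.*

*Proof.* Fix $C$ and $\lambda<1$ as in (3) for infinite preview. Let $\Pi(h)$ be the orthogonal projector onto $\operatorname{im}\Gamma(h)$. Along an admissible word $h$ of length $k$, the vector $(I-\Pi(h))x_k$ does not depend on the input. Therefore

$$\|(I-\Pi(h))x_k\|\le C\lambda^k\|x_0\|\quad\text{for every input sequence.} \tag{7}$$

Let $\mathscr P_T^j$ be the compact set of words in $\mathscr P_T$ all of whose prefixes satisfy $\operatorname{rank}\Gamma\le j$. By (2), the same bound then holds for all their subwords. We prove the following claim by induction on $j$:

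> For some $T$, a policy contracts by $\frac12$ on $\mathscr P_T^j$.

The case $j=n_x$ is the proposition. For $j=0$, we have $\Pi=0$, so by (7) the zero policy works for large $T$. Assume the claim for some $j<n_x$.

*Step 1: The default rule.* Running the given policy twice yields a length $T$ and a policy that contracts by $\frac14$ on $\mathscr P_T^j$. We call words of this length *segments*. Let $L>0$ be a Lipschitz constant of $\Phi$ and $\Gamma$ for all lengths up to $T$.

Apply Lemma 3 to $\mathscr P_T^j$ and feed the policy with $\mathcal R(w)$ instead of $w$. The result is again a policy, which we call the *default rule*. Since the gains are bounded, for small $\varepsilon$ it contracts by $\frac12$ on a neighborhood of $\mathscr P_T^j$. Define

$$s(w)=\max\{\sigma_{j+1}(\Gamma(w')):\ w'\text{ is a nonempty prefix of }w\}.$$

This function is $L$-Lipschitz, and its zero set in $\mathscr P_T$ is $\mathscr P_T^j$. By compactness, there is $\theta>0$ such that the default rule contracts by $\frac12$ on every admissible segment with $s(w)\le3\theta$. If $\mathscr P_T^j$ is empty, we use the zero policy and take $\theta$ so small that no such segment exists.

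*Step 2: The reset rule.* Given a forecast $\hat w$ of a segment, choose a prefix attaining $s(\hat w)$. Let $t$ be its length and $\hat\Phi,\hat\Gamma$ its matrices. Let $\hat\Gamma^\ddagger$ be the pseudo-inverse of $\hat\Gamma$ after all singular values below $\theta$ have been set to zero. From the state $z$ at the start of the segment, the *reset rule* applies the stacked input

$$-\hat\Gamma^\ddagger\hat\Phi z$$

during the first $t$ steps, and zero afterwards.

Since $\|\hat\Gamma^\ddagger\|\le1/\theta$, there is $D\ge1$ that bounds the state amplification over a segment under either rule, for all true and forecast segments. We take $D$ to also bound $\|\Phi\|$ for all lengths up to $T$.

*Step 3: One block.* Choose $K$ with $D\,2^{1-K}\le\frac14$ and set $N=KT$. For a block $v$, let $\bar s(v)$ be the maximum of $s$ over its $K$ segments, and put

$$F=\{v\in\mathbb P^N:\bar s(v)\le2\theta\}.$$

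Given a forecast $\hat v$, use the reset rule on one segment attaining $\bar s(\hat v)$, and the default rule on all other segments.

Suppose that the block $v$ starts at time $k$ and that $p_{[0,k+N-1]}\in\mathscr P_{k+N}^{j+1}$. We claim that there is $c\ge1$, independent of $k$, of the scheduling and of the earlier inputs, such that

$$\|x_{k+N}\|\le D^K\|x_k\|\quad\text{in all cases}, \tag{8a}$$

$$\|x_{k+N}\|\le\tfrac14\|x_k\|\quad\text{if }\bar s(v)\le3\theta, \tag{8b}$$

$$\|x_{k+N}\|\le c\,d(v,\hat v)\|x_k\|+c\lambda^k\|x_0\|\quad\text{if }v\notin F. \tag{8c}$$

The first two bounds follow from the choices of $D$ and $K$. For (8c), write $e=d(v,\hat v)$. If $Le>\theta/2$, then (8c) follows from (8a) once $c\ge2LD^K/\theta$. So assume $Le\le\theta/2$.

Let $\Phi,\Gamma$ be the true matrices over the $t$ reset steps. Then

$$\sigma_{j+1}(\hat\Gamma)=\bar s(\hat v)>\tfrac32\theta,\qquad\sigma_{j+1}(\Gamma)>\theta .$$

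Let $h$ be the whole scheduling word from time $0$ to the end of these $t$ steps. We have $\operatorname{rank}\Gamma(h)\le j+1\le\operatorname{rank}\Gamma$, so (2) gives

$$\operatorname{im}\Gamma=\operatorname{im}\Gamma(h). \tag{9}$$

In words, everything that earlier inputs have contributed to the state is reachable within the reset steps.

Put $\Pi=\Gamma\Gamma^\dagger=\Pi(h)$ and $\hat\Pi=\hat\Gamma\hat\Gamma^\ddagger$. Both are orthogonal projectors. The first $j+1$ singular values of $\hat\Gamma$ survive the truncation, and $\sigma_{j+2}(\Gamma)=0$. Hence $\|(I-\hat\Pi)\hat\Gamma\|\le\sigma_{j+2}(\hat\Gamma)\le Le$, and

$$\|\Pi(I-\hat\Pi)\|=\|(I-\hat\Pi)\Gamma\Gamma^\dagger\|\le2Le/\theta .$$

The state after the $t$ steps is

$$z^+=(I-\hat\Pi)\hat\Phi z+(\Phi-\hat\Phi)z-(\Gamma-\hat\Gamma)\hat\Gamma^\ddagger\hat\Phi z .$$

It follows that $\|\Pi z^+\|\le Le(1+3D/\theta)\|z\|$. By (7) and (9), we also have $\|(I-\Pi)z^+\|\le C\lambda^k\|x_0\|$. Together with $\|z\|\le D^K\|x_k\|$ and $\|x_{k+N}\|\le D^K\|z^+\|$, this proves (8c).

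*Step 4: Rounds of blocks.* Choose $\kappa\in(0,1)$ with

$$L\kappa\le\theta,\qquad(4D^K)^\kappa\le2,\qquad c\kappa\le\tfrac12 .$$

Take $S$ and a forecaster for $(N,F,\kappa)$ from Definition 3. Apply the block rule in rounds of $S$ blocks, restarting the forecaster in every round. Consider a round that starts at time $k$, with $p_{[0,k+SN-1]}\in\mathscr P_{k+SN}^{j+1}$.

Suppose first that the round is not rich, so that it has $b<\kappa S$ far blocks. Every other block satisfies $\bar s\le2\theta+L\kappa\le3\theta$. By (8a) and (8b), the state is amplified by at most

$$4^{-S}(4D^K)^b\le2^{-S}.$$

Suppose next that the round is rich. Use (8b) for the blocks in $F$ and (8c) for the others. By (4), the multiplicative factors have product at most $(c\kappa)^S\le2^{-S}$, and each factor is at most $c$.

In both cases,

$$\|x_{k+SN}\|\le\tfrac12\|x_k\|+Sc^S\lambda^k\|x_0\|.$$

The solution of $a_{i+1}=\frac12a_i+Sc^S\lambda^{iSN}$ with $a_0=1$ tends to zero. Choose $i$ with $a_i\le\frac12$. All rules are linear in the state, have bounded gains and use only past scheduling values. The first $i$ rounds therefore form a policy, and it contracts by $\frac12$ on $\mathscr P_{iSN}^{j+1}$. $\blacksquare$

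### C. Necessity

**Proposition 2.** *If $\mathscr P$ is evasive, then systems as described in (6) exist.*

*Proof.* *Step 1: Construction.* Cover the compact set of far blocks by finitely many balls of radius $\kappa/2$ centered at far blocks $z^1,\dots,z^r$. With $v(l)$ denoting the $l$-th letter of $v$, define

$$\chi(v)=\sum_{i=1}^r\prod_{l=0}^{N-1}\max\Big\{0,\ 2-\frac2\kappa\,d\big(v(l),z^i(l)\big)\Big\}.$$

Then $\chi\ge0$, with $\chi=0$ on $F$ and $\chi\ge1$ on far blocks. If $F=\emptyset$, take $\chi\equiv1$ instead.

Let $n=Nn_p$. Choose real symmetric matrices $E_0,\dots,E_n$ with $E_iE_j+E_jE_i=2\delta_{ij}I$, for example

$$E_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes i}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{n-i}} .$$

They satisfy $\|\sum_i\beta_iE_iy\|=\|\beta\|\|y\|$ for all $\beta$ and $y$. Set $E(v)=E_0+\sum_{i=1}^nv^{(i)}E_i$, where $v^{(i)}$ are the scalar coordinates of $v$.

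With $\alpha=1/(2\sqrt{n+1})$, a constant $M\ge1$ and $v=p_{[k,k+N-1]}$, consider

$$y_{k+N}=\big(\alpha+M\chi(v)\big)E(v)\,y_k+\chi(v)\,u_{k-\ell-1}. \tag{10}$$

The right-hand side is a finite sum of terms $H\phi_{N-1}(p_{k+N-1})\cdots\phi_0(p_k)\zeta_k$. Here $\zeta_k=\mathrm{col}(y_k,u_{k-\ell-1})$, the matrix $H$ is constant, and the $\phi_l$ are scalar Lipschitz functions. Realize each term by a chain of states

$$\xi^1_{k+1}=\phi_0(p_k)\zeta_k,\qquad\xi^{l+1}_{k+1}=\phi_l(p_k)\xi^l_k\quad(1\le l<N).$$

Let $y_k$ be the sum of the vectors $H\xi_k^N$, and store the last $\ell+1$ inputs in a delay line. This is a system (1) with constant $B$.

If $\chi\equiv1$, all $\phi_l$ are affine. If the scheduling values are affinely independent, each $\phi_l$ agrees on them with an affine function.

*Step 2: Preview $\ell+N$ suffices.* The vector $y_k$ depends only on $x_0$, on $p_{[0,k-1]}$ and on inputs before time $k-\ell-1$. Hence the input $u_{k-\ell-1}=-ME(v)y_k$ has preview $\ell+N$. It gives $\|y_{k+N}\|\le\frac12\|y_k\|$ for all $k\ge\ell+1$. After a fixed number of steps, all states are bounded multiples of recent values of $y$ and $u$. Thus $\rho_{\ell+N}<1$.

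*Step 3: Preview $\ell$ fails.* Fix a controller with preview $\ell$, an initial state with $y_0\ne0$, and a tree of depth $S$. At a node of depth $i$, the labels chosen so far determine both $y=y_{iN}$ and $u=u_{iN-\ell-1}$. For an outgoing label $v$, write $a(v)=\alpha+M\chi(v)$, and let $y^+(v)$ be the resulting value of $y_{(i+1)N}$.

At a node with one edge, $\chi(v)=0$, so $\|y^+(v)\|\ge a(v)\|y\|$.

At a fork, order the labels $v,v'$ so that $\chi(v')/a(v')=\tau\chi(v)/a(v)$ for some $\tau\in[0,1]$. The input then cancels in

$$\frac{y^+(v')}{a(v')}-\tau\frac{y^+(v)}{a(v)}=\big(E(v')-\tau E(v)\big)y .$$

The right-hand side has norm $\|(1-\tau,\ v'-\tau v)\|\,\|y\|$. This is at least $\frac12d(v,v')\|y\|$, because $d(v,v')\le\|v'-\tau v\|_\infty+1-\tau$. Consequently, one of the two edges satisfies $\|y^+\|\ge\frac14a\,d(v,v')\|y\|$. We follow that edge.

The resulting branch is admissible. On it, $a\ge\alpha$ always, and $a\ge\alpha M$ on at least $\kappa S$ edges. Therefore

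$$\|y_{SN}\|\ge\big(\tfrac14\alpha\kappa M^\kappa\big)^S\|y_0\|.$$

Choose $M$ with $\frac14\alpha\kappa M^\kappa\ge\Lambda^N$. Since $S$ can be arbitrarily large, $\rho_\ell\ge\Lambda$. $\blacksquare$

*Proof of Theorem 1.* The implication $2\Rightarrow1$ is immediate. Proposition 2 gives $1\Rightarrow3$ and the final assertions, and Lemma 1 gives $3\Rightarrow4$.

Assume statement 4. If $\rho_\infty<1$, restarting the policy of Proposition 1 every $T$ steps shows that $\rho_{-1}<1$. Replacing $(A,B)$ by $(A/\mu,B/\mu)$ divides every $\rho_\ell$ by $\mu$. Applying the previous conclusion for each $\mu>\rho_\infty$ gives $\rho_{-1}\le\rho_\infty$, which is statement 2. $\blacksquare$

## V. Performance without preview

Theorem 1 tolerates frequent forecast errors because their effect is removed later. A running cost records these errors, so Problem 1(b) has a more restrictive answer.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent:*

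1. *For every stabilizable system (1), all $Q,R\succ0$ and every $\varepsilon>0$, some controller with preview $0$ has average regret at most $\varepsilon$.*
2. *$\mathscr P$ is deterministic.*

*If they hold, a linear state feedback with preview $-1$ suffices. If they fail, statement 1 already fails for a stable affine system with three states.*

*Proof.* *$2\Rightarrow1$.* Let $x^\top P^{(t)}(p)x$ be the optimal noise-free cost over $t$ steps from $x$ when $p$ is known. The matrices $P^{(t)}$ are continuous in $p$ and nondecreasing in $t$. By stabilizability, they are bounded by some $cI$.

An optimal trajectory of length $t$ contains a state with $\|x_k\|^2\le c\|x\|^2/(t\lambda_{\min}(Q))$. Continuing optimally from that state shows that $P^{(t')}\preceq P^{(t)}+O(1/t)I$, uniformly in $p$ and $t'\ge t$. Hence $P^{(t)}$ converges uniformly to a continuous $P$ with $Q\preceq P\preceq cI$. Writing $P_k=P(q^kp)$, we obtain

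$$J_T^*(p)=\sum_{k=1}^T\operatorname{tr}P^{(T-k)}(q^kp)=\sum_{k=1}^T\operatorname{tr}P_k-o(T), \tag{11}$$

uniformly in $p$. The limit satisfies the Riccati identity

$$\|x\|_Q^2+\|u\|_R^2+\|A(p_k)x+B(p_k)u\|_{P_{k+1}}^2=\|x\|_{P_k}^2+\|u-K_kx\|_{H_k}^2, \tag{12}$$

where $H_k=R+B(p_k)^\top P_{k+1}B(p_k)$ and $K_k=-H_k^{-1}B(p_k)^\top P_{k+1}A(p_k)$. In particular, $K_k=K(q^kp)$ for a continuous map $K$.

We apply $u_k=\hat K_kx_k$, where $\hat K_k$ depends only on past scheduling values and lies in a fixed Frobenius ball containing $0$ and $K(\mathscr P)$. Put $e_k=\|\hat K_k-K_k\|_F$ and $W_k=\mathbb E\|x_k\|_{P_k}^2$. By (11) and (12), there are $\alpha,\beta>0$, independent of the choice of $\hat K$, such that

$$W_{k+1}\le\exp(-\alpha+\beta e_k)W_k+n_xc,\qquad J_T-J_T^*\le\beta\sum_{k<T}e_kW_k+o(T). \tag{13}$$

A small average of $e_k$ is not enough here, since a long burst of errors can make $W_k$ large. We therefore combine two forecasts of $K$ from Lemma 2. Both are projected onto the ball, which does not increase their errors.

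- The *coarse* forecast has accuracy $\varepsilon_1=\alpha/(6\beta)$ on every window of a fixed length $M$.
- The *fine* forecast has long-run accuracy $\varepsilon_2$, to be chosen below.

Use $\hat K_k=0$ until both forecasts are available, and divide the remaining time into windows of length $M$. In each window, accumulate the Frobenius distances between the two forecasts, including the current one. Use the fine forecast while this sum is at most $2\varepsilon_1M$, and the coarse forecast afterwards.

Comparison with the coarse forecast bounds the total error in a window by $3\varepsilon_1M$. If a switch occurs, the fine forecast has total error above $\varepsilon_1M$ in that window. Thus every window satisfies

$$\sum e_k\le3\min\Big\{\varepsilon_1M,\ \sum e_k^{\rm fine}\Big\}. \tag{14}$$

By the first bound in (14), the factors in (13) have product at most $\exp(-\alpha M/2)$ over a window, and at most $\exp(\alpha M/2)$ over any part of one. Hence $W_k\le\bar W$ after a transient that is uniform in $p$, where $\bar W$ does not depend on $\varepsilon_2$. By the second bound in (14), the average regret is at most $3\beta\bar W\varepsilon_2$. This is at most $\varepsilon$ for small $\varepsilon_2$.

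*$1\Rightarrow2$.* Suppose that $\mathscr P$ is not deterministic. Then there are an invariant measure $\mu$ and a coordinate $r_k$ of $p_k$ with

$$\delta=\mathbb E_\mu\operatorname{Var}(r_0\mid p_{-1},p_{-2},\dots)>0 .$$

Take $Q=I$, $R=1$ and the stable system

$$a_{k+1}=\tfrac12a_k+\omega_k^1,\qquad b_{k+1}=u_k+\omega_k^2,\qquad y_{k+1}=r_ka_k+b_k+\omega_k^3 .$$

For $k\le T-3$, the input $u_k$ enters the expected cost through $2u_k^2+(u_k+\frac12r_{k+1}a_k)^2$. Completing the square gives

$$J_T(p)-J_T^*(p)\ge3\sum_{k=1}^{T-3}\mathbb E\big(u_k+\tfrac16r_{k+1}a_k\big)^2 .$$

Draw $p$ from $\mu$, independently of the noise. Under preview $0$, both $u_k$ and $a_k$ are determined by the scheduling up to time $k$ and the past noise. Moreover, $a_k$ is independent of $p$, and $\mathbb Ea_k^2\ge1$ for $k\ge1$. Each expectation in the sum therefore averages to at least $\delta/36$. The average regret is at least $\delta/12$. $\blacksquare$

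## VI. Applying the results

### A. Scheduling scenarios

We say that $\mathscr P$ has a *spectral gap* if there is a nonempty open arc of the unit circle such that every $p\in\mathscr P$ is annihilated by every summable filter whose frequency response vanishes outside that arc. A finite-valued trajectory is *recurrent* if each of its words occurs again later.

**Corollary 1.** *Under Assumption 1:*

1. *If $\mathscr P$ has zero topological entropy or a spectral gap, then it is deterministic and not evasive. A finite-valued class is deterministic if and only if it has zero topological entropy.*
2. *If $\mathscr P$ is finite-valued and all its trajectories are recurrent, then it is not evasive, whatever its entropy.*
3. *If all concatenations of two distinct words of equal length are admissible, then $\mathscr P$ is evasive with $F=\emptyset$.*
4. *If $\mathscr P$ consists of the label sequences of a finite directed graph, then it is evasive if and only if it has positive entropy.*

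*Proof.* 1) By the variational principle [15], the topological entropy is the supremum of the entropies of the invariant measures. Suppose that it is zero. Then, for each invariant measure and each finite Borel partition of $\mathbb P$, the cell containing $p_0$ has zero conditional entropy given the past. Refining the partition shows that the past determines $p_0$. For finite-valued classes, the entropy of an invariant measure equals the conditional entropy of $p_0$ given the past, which gives the converse.

Under a spectral gap, the spectral measure of each coordinate of a stationary process in $\mathscr P$ vanishes on an arc. By the Szegő–Kolmogorov formula [16], the one-step linear prediction variance is proportional to the geometric mean of the spectral density, so it is zero. In both cases, Lemma 2 and Theorem 1 exclude evasiveness.

2) A point that is recurrent for a homeomorphism is recurrent for all its positive powers [17]. Fix $N$. The sets $\{p:p_{[iN,iN+N-1]}=p_{[0,N-1]}\}$, $i\ge1$, thus form an open cover of $\mathscr P$. By compactness and shift invariance, there is $r$ such that every block recurs within the next $r$ blocks.

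Suppose that an $(N,F,\kappa)$-tree has depth $S$ with $\kappa S>r+1$. Follow a branch up to its first label $v\notin F$. More than $r$ levels remain. We can continue without using $v$ again, since single edges have labels in $F$ and the two labels of a fork differ. This contradicts the choice of $r$.

3) Use complete binary trees labeled by the two words.

4) If the entropy is positive, some strongly connected component generates exponentially many words. Extend the corresponding paths by a bounded number of edges to closed walks at a fixed vertex. By counting, two such walks have equal length and different labels, so item 3 applies. Item 1 gives the converse. $\blacksquare$

Item 1 includes the orbit closures of almost periodic signals, as well as band-limited scheduling. Item 3 covers every minimum dwell time with at least two modes, and every positive rate bound on a convex $\mathbb P$ with more than one point. For these classes, the counterexamples in (6) are affine.

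Finite-valued classes of positive entropy in which all trajectories are recurrent exist [18]. They separate Theorems 1 and 2. On such a class, preview improves no system's optimal decay rate, yet it strictly lowers the long-run cost of an affine system.

### B. An LPV-DPC scheme without preview

Let (1) be affine, and let $\{\breve u_k,\breve p_k,\breve x_k\}_{k=1}^{N_d}$ be noise-free data. Define

$$\varphi(x,u,p)=\mathrm{col}(x,\ p\otimes x,\ u,\ p\otimes u).$$

Let $\mathcal G$ and $X_+$ have columns $\varphi(\breve x_k,\breve u_k,\breve p_k)$ and $\breve x_{k+1}$, respectively, for $k<N_d$. As in [1], we require $\mathcal G$ to have full row rank.

We combine the one-step predictor of [1] with a scenario tree, as in min-max predictive control [19]. The design parameters are a horizon $T$, a gain bound $G$, a finite set $\mathcal T\subseteq\mathscr P_T$ and a causal map $\mathcal R:\mathbb P^T\to\mathcal T$. At time $iT$, with $x=x_{iT}$, solve the convex program

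$$\begin{aligned}
\min_{g,\bar x,\bar u}\ \ &\max_{w\in\mathcal T}\ \sum_{k=0}^{T-1}\big(\|\bar x_k^w\|_Q^2+\|\bar u_k^w\|_R^2\big)\\
\text{s.t.}\ \ &\mathcal Gg_k^w=\varphi(\bar x_k^w,\bar u_k^w,w_k),\quad\bar x_{k+1}^w=X_+g_k^w,\quad\bar x_0^w=x,\\
&\bar u_k^w=\bar u_k^{w'}\quad\text{whenever }w_{[0,k-1]}=w'_{[0,k-1]},\\
&\|\mathrm{vec}(\bar u^w)\|\le G\|x\|,\qquad\|\bar x_T^w\|\le\tfrac14\|x\|.
\end{aligned}\tag{15}$$

During the next $T$ steps, apply the inputs of the scenario $\mathcal R(p_{[iT,iT+T-1]})$. By causality of $\mathcal R$ and the second line of constraints, each input requires only past scheduling values.

**Proposition 3.** *Let $\mathscr P$ be non-evasive, let (1) be affine and stabilizable, and let $\mathcal G$ have full row rank. Then there exist design parameters and $\eta>0$ such that (15) is feasible for every $x$. The closed loop is uniformly exponentially stable along all scheduling signals in $\mathbb P$ whose windows of length $T$ are within distance $\eta$ of $\mathscr P_T$.*

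*Proof.* Affine dependence gives $x_{k+1}=\Theta\varphi(x_k,u_k,p_k)$ for a constant matrix $\Theta$, so $X_+=\Theta\mathcal G$. Since $\mathcal G$ is surjective, the first line of constraints describes exactly the trajectories of (1) along $w$.

By Lemma 1 and Proposition 1, some policy contracts by $\frac14$ on $\mathscr P_T$ for some $T$. Let $G$ bound its stacked gain, and let $L$ be a Lipschitz constant of $\Phi$ and $\Gamma$ for this length. Take $\eta,\mathcal T,\mathcal R$ from Lemma 3, applied to $\mathscr P_T$ with $L(1+G)\varepsilon\le\frac14$.

The policy supplies a feasible point of (15). For any feasible point, the true state after $T$ steps differs from the predicted one by at most $L\varepsilon(1+G)\|x\|$. Hence $\|x_{(i+1)T}\|\le\frac12\|x_{iT}\|$. The intermediate states and inputs are bounded by a fixed multiple of $\|x_{iT}\|$. $\blacksquare$

*Remark 1.* Input and state constraints with the origin in their interior are satisfied from all sufficiently small initial states. If $\mathscr P$ consists of the constant signals, Proposition 3 recovers stabilization under slow variation [7]. The same tolerance to slow drift therefore holds around every non-evasive class.

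*Remark 2.* The horizon $T$, the margin $\eta$ and the overshoot depend on the system and on $\mathscr P$, and we do not estimate them. We also do not claim that the constrained domain of attraction is the same as with preview.

## VII. Examples

### A. Rate bounds and spectral gaps

Let $\mathbb P=[0,1]$ and $\gamma>0$, and consider

$$a_{k+1}=\gamma p_ka_k+b_k,\qquad b_{k+1}=u_k .$$

The input $u_k=-\gamma p_{k+1}a_{k+1}$ brings the state to zero in two steps, so $\rho_1=0$ for every class.

Under a rate bound $0<\nu\le1$, the scheduling may choose freely between $0$ and $\nu$. With preview $0$, both $a_k$ and $b_k$ are fixed before $p_k$ is chosen. One of the two choices gives $|a_{k+1}|\ge\frac12\gamma\nu|a_k|$, so no gain-scheduled controller stabilizes the system when $\gamma\nu\ge2$.

Under any spectral gap, however narrow, Theorem 1 and Corollary 1 give $\rho_{-1}=0$ for every $\gamma$.

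### B. The role of the set $F$

Let $\mathscr P$ consist of the binary sequences in which, for every $l\ge1$, each window of length $4^{l+1}$ contains $2l$ consecutive zeros. There are no arbitrarily deep trees with $F=\emptyset$, because choosing a nonzero block at every fork would prevent long runs of zeros.

Nevertheless, $\mathscr P$ is evasive. Take $N=2$ and $F=\{00\}$. For each $l$, force the label $00$ on the last $l$ levels of every consecutive group of $4^l$ levels. At all other levels, fork between $01$ and $10$. Every branch, extended by zeros, lies in $\mathscr P$. The forced levels form a fraction of at most $\sum_{l\ge1}l4^{-l}=4/9$, so $\kappa=\frac12$ works.

Thus some affine system needs preview on this class, and the set $F$ cannot be omitted from Definition 2.

## VIII. Conclusions

For closed, shift-invariant classes of external scheduling signals, we have determined when preview is superfluous for all unconstrained LPV systems with Lipschitz dependence. For stabilization and optimal decay rates, the class must be non-evasive. For the long-run quadratic cost, it must be deterministic. On non-evasive classes, a data-driven predictive controller that uses only past scheduling values stabilizes every stabilizable affine system.

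Two questions remain open. If only affine systems are considered, non-evasiveness is sufficient, but we have shown necessity only in the cases listed in Theorem 1. It would also be useful to bound the horizon and the overshoot for specific classes.

## Appendix

### A. Proof of Lemma 2

Let $\mathcal M$ be the set of shift-invariant probability measures on $\mathscr P$. It is nonempty, convex and weakly compact. Let $\mathcal F$ be the vector space of continuous $\mathbb R^n$-valued functions of finitely many past values, with the supremum norm. The function

$$\Psi(\mu,g)=\int\|\phi-g\|\,d\mu$$

is affine and continuous in $\mu$, and convex and continuous in $g$.

Under each $\mu\in\mathcal M$, determinism and stationarity imply that the whole trajectory, and hence $\phi$, is measurable with respect to the past. Since $\mathcal F$ is dense in the corresponding $L^1$ space, $\inf_g\Psi(\mu,g)=0$. Sion's minimax theorem [20] gives

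$$\inf_{g\in\mathcal F}\max_{\mu\in\mathcal M}\Psi(\mu,g)=\max_{\mu\in\mathcal M}\inf_{g\in\mathcal F}\Psi(\mu,g)=0 .$$

Choose $g$ with $\max_\mu\Psi(\mu,g)<\varepsilon$. If (5) failed for arbitrarily large $M$, the empirical measures of the violating trajectories would have an invariant weak limit point $\mu$ with $\Psi(\mu,g)\ge\varepsilon$. This is a contradiction.

For forecastability, fix $(N,F,\kappa)$ and apply (5) to $\phi(p)=p_{[0,N-1]}$. Once $m$ samples are available, forecast a point of $\mathbb P^N$ nearest to $g$. For small $\varepsilon$ and large $S$, every admissible word then satisfies

$$\sum_{i=1}^Sd(v_i,\hat v_i)\le m+2\varepsilon NS\le\kappa^{1+1/\kappa}S .$$

A rich word has $b\ge\kappa S$ blocks outside $F$. By the arithmetic-geometric mean inequality, the product in (4) is at most $(\kappa^{1+1/\kappa}S/b)^b\le\kappa^{b/\kappa}\le\kappa^S$. $\blacksquare$

### B. Proof of Lemma 3

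We use induction on $T$. For $T=1$, round to a nearest point of a finite $\varepsilon/2$-net in $\mathcal C$, and take $\eta=\varepsilon/2$.

For $T>1$, let $\mathcal A$ be the compact set of first letters of words in $\mathcal C$. For $a\in\mathcal A$, apply the induction hypothesis to $\mathcal C_a=\{w:aw\in\mathcal C\}$ to obtain $\eta_a$ and $\mathcal R_a$. There is $r_a\in(0,\varepsilon]$ such that

$$d(b,a)\le r_a\ \text{ and }\ d(bw,\mathcal C)\le r_a\quad\Longrightarrow\quad d(w,\mathcal C_a)\le\eta_a. \tag{16}$$

Otherwise, a convergent subsequence would give a word $aw\in\mathcal C$ with $d(w,\mathcal C_a)\ge\eta_a$, which is impossible.

Cover $\mathcal A$ by finitely many open balls with centers $a_i$ and radii $r_{a_i}/2$, and put $\eta=\min_ir_{a_i}/2$. Define $\mathcal R(bw)=a_i\mathcal R_{a_i}(w)$, where $i$ is the first index with $d(b,a_i)\le r_{a_i}$, and $i=1$ if there is none. This map is causal and has finite range in $\mathcal C$. If $d(bw,\mathcal C)\le\eta$, then such an index exists, and (16) gives $d(bw,\mathcal R(bw))\le\varepsilon$. $\blacksquare$
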